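# On exact programs and ω-complete specifications without hidden sorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A definite program is *exact* if its answers are precisely the queries true in its least Herbrand model. We ask when auxiliary symbols can make a program exact without enlarging its universe. Without equality, this is possible iff the true queries are recursively enumerable. With equality, that condition is insufficient: some computable data type with a decidable equational theory has no finite ω-complete specification on its own universe. However, two auxiliary binary operations and finitely many equations suffice for every infinite computable algebraic data type that has either a decidable universal theory, or a decidable equational theory and independent inequations. The positive integers with addition, multiplication and exponentiation are of the latter kind.

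## 1 Introduction

Let $P$ be a definite program and $\mathcal M_P$ its least Herbrand model. Call $P$ *exact* if

$$\mathcal M_P\models Q\quad\text{iff}\quad P\models Q \tag{1}$$

for every query $Q$, ground or not. Extending a result of Maher (1988), Drabent (2016, Th. 13) proved that a program without equality is exact whenever the language has a non-constant function symbol not occurring in it. He also showed how far conditions on the alphabet alone can go.

Such a symbol changes the model. It adds elements to the universe, and so falsifies those true queries which were not answers. We study the opposite remedy: keep the universe, and extend the program until all true queries become answers. Auxiliary symbols are allowed, but (1) must then also hold for queries containing them.

For programs consisting of equations, exactness is known as *ω-completeness* (Heering 1986). Bergstra and Heering (1994) proved that every data type with a recursively enumerable (r.e.) equational theory has a finite ω-complete specification with hidden functions and *hidden sorts*, that is, with additional universes. They removed the hidden sorts for finite data types. To my knowledge, it was not known whether they can be removed for all infinite computable ones.

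This paper has three results.

* Without equality, a program can be made exact on its own universe iff the atoms true in its least Herbrand model form an r.e. set (Theorem 2).
* Let $\mathcal A$ be an infinite computable data type without predicates. Assume that its universal theory is decidable, or that its equational theory is decidable and its inequations are independent. Then two auxiliary binary operations and finitely many equations give an ω-complete specification on the universe of $\mathcal A$ (Theorem 7).
* In general hidden sorts cannot be removed, even for a computable data type with a decidable equational theory. This remains so if auxiliary predicates and arbitrary universal axioms are allowed (Theorem 14).

The second result applies to the algebra of Tarski's high school problem, whose identities have no finite basis (Gurevič 1990). After two computable operations are added, the identities of the whole algebra have one (Corollary 8). It also follows that a data type has a decidable universal theory iff some expansion of it has a finitely axiomatizable universal theory (Corollary 9).

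**Related problems.** If (1) is required only for ground equations, hidden functions suffice for every computable data type (Bergstra and Tucker 1987). They do not suffice for every semicomputable one (Kasymov 1987; Khoussainov 1998). The data type of Theorem 14 is computable, so its obstruction concerns nonground queries.

Kleene (1952) and Craig and Vaught (1958) obtain finite axiomatizations by means of additional predicates. They do not require the true statements about those predicates to be provable. We borrow from them, and from Bergstra and Heering, the idea of an interpreter for coded formulae. The difficulty here is to control the laws of the interpreter itself.

**Preliminaries.** Languages are one-sorted and contain a constant. They are finite unless stated otherwise. Programs are finite sets of definite clauses. A program is *pure* if equality is used neither in it nor in its queries. Otherwise $=$ denotes identity, and $\mathcal M_P$ is the least Herbrand model of $P$ and the equality axioms, factored by its equality relation. A formula is *valid* in a structure if its universal closure is true there. It suffices to check (1) for atoms.

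We use the following facts about the least general generalization, lgg (Plotkin 1970; Reynolds 1970). They hold for infinite alphabets too.

* Each nonempty set $Z$ of $n$-tuples of ground terms has an lgg, which is also the lgg of a finite subset of $Z$.
* A tuple $\tau$ is the lgg of its ground instances $\tau\theta_1,\dots,\tau\theta_k$ iff the sequences $(X\theta_1,\dots,X\theta_k)$, for the variables $X$ of $\tau$, are pairwise distinct and each contains two terms with different main symbols.
* Consequently, if $\tau$ is the lgg of a finite set $Z$ and $u$ is a tuple of terms, then $u(\tau)$ is the lgg of $\{u(z)\mid z\in Z\}$.

After the definitions, Section 3 treats pure programs. Section 4 gives the sufficient conditions for programs with equality, and Section 5 shows that they cannot simply be dropped.

## 2 Definitions

A *data type* is a structure in which each element is the value of a ground term. It is *computable* if the truth of ground atoms, including equations, is decidable. The non-valid atoms of a computable data type are r.e., so its valid atoms are r.e. iff they are decidable. Valid equations are called *identities*.

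An *expansion* of a structure has the same universe and finitely many additional functions and predicates. A *basis* of $\mathcal A$ is a finite set of sentences, true in $\mathcal A$, which implies every atom valid in $\mathcal A$. A program $P$ with equality is a basis of a data type $\mathcal A$ iff $P$ is exact and $\mathcal M_P\cong\mathcal A$. By an ω-complete specification of $\mathcal A$ *without hidden sorts* we mean a basis of an expansion of $\mathcal A$ that consists of equations. If some expansion of $\mathcal A$ has a basis, the valid atoms of $\mathcal A$ are r.e.

A data type has *independent inequations* if, for any finitely many equations which are not identities, a single assignment falsifies them all. Infinite Herbrand universes have this property (cf. Lassez et al. 1988).

**Example 1.** The axioms of commutative rings are a basis of $(\mathbb Z,0,1,-,+,\cdot)$. Add the function $z$ with $z(0)=1$ and $z(x)=0$ for $x\ne0$. For a polynomial $t$, the equation $z(t)=0$ is valid iff $t$ has no integer root. By the unsolvability of Hilbert's tenth problem, neither this expansion nor any further one has a basis. So even a very simple auxiliary function can make exactness unattainable.

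## 3 Programs without equality

In the pure case a new function symbol would enlarge the universe, so only predicates may be added. This section shows that they suffice whenever the obvious necessary condition holds.

**Theorem 2.** For a pure program $P$ the following are equivalent.

(a) The set of atoms valid in $\mathcal M_P$ is r.e.

(b) There is an exact pure program $P'\supseteq P$, over the same alphabet of function symbols, such that $\mathcal M_{P'}$ agrees with $\mathcal M_P$ on the original predicates.

*Proof.* Answers are r.e., so (b) implies (a). Assume (a). If all function symbols are constants, there are finitely many valid atoms up to renaming, and we add them to $P$.

Otherwise take a constant $a$ and a symbol $g$ of maximal arity. Let $s(t)=g(t,a,\dots,a)$, and call the terms $s^{2n}(a)$ *numerals*. Each nonground term has a ground instance which is not a numeral: replace all its variables by $a$, or all by $s(a)$.

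Every r.e. relation on numerals is defined by a program whose terms are built from $a$, variables and $s(s(\cdot))$ (see Lloyd 1987). Guard all its variables by a predicate defining the numerals. Then all its predicates hold only of numerals. Their valid atoms are therefore ground, and hence are answers.

Suppose first that $g$ is not unary, and write $[t|u]$ for $g(t,u,a,\dots,a)$. Code each term $t$ in the variables $V_1,V_2,\dots$ by a numeral $\#t$. As above, define the relations

* $\mathit{next}(\#V_i,\#V_{i+1})$;
* $\mathit{comp}_h(\#h(t_1,\dots,t_m),\#t_1,\dots,\#t_m)$, for each function symbol $h$;
* $\mathit{valid}_p(\#t_1,\dots,\#t_m)$, for each original predicate $p$, holding when $\mathcal M_P\models p(t_1,\dots,t_m)$.

Add the clauses

$$\begin{aligned}
&\mathit{val}(\#V_1,[Y|E],Y).\\
&\mathit{val}(C,[X|E],Y)\leftarrow \mathit{next}(C',C),\ \mathit{val}(C',E,Y).\\
&\mathit{val}(C,E,h(Y_1,\dots,Y_m))\leftarrow \mathit{comp}_h(C,C_1,\dots,C_m),\ \textstyle\bigwedge_i\mathit{val}(C_i,E,Y_i).\\
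&p(Y_1,\dots,Y_m)\leftarrow \mathit{valid}_p(C_1,\dots,C_m),\ \textstyle\bigwedge_i\mathit{val}(C_i,E,Y_i).
\end{aligned}$$

Let $B_t=\mathit{val}(\#t,[V_1,\dots,V_n|R],t)$, where $n$ is the greatest index of a variable of $t$, or $0$ for ground $t$. By induction, $B_t$ is an answer, and its ground instances are exactly the true ground $\mathit{val}$-atoms with first argument $\#t$. So the last clause adds no new ground atoms, and it makes every valid $p$-atom an answer.

It remains to consider a valid $\mathit{val}$-atom $A$. Its first argument is ground, say $\#t$. Consider the instances of $A$ in which at most one variable is replaced by $s(a)$ and the others by $a$. Their lgg is $A$, and they are all instances of $B_t$. So $A$ is an instance of $B_t$, and hence an answer.

If $g$ is unary, an original atom has at most $k$ variables, where $k$ is the greatest arity of an original predicate. Code only terms in $V_1,\dots,V_k$, replace $E$ by $k$ arguments, and replace the first two clauses by the facts $\mathit{val}(\#V_i,V_1,\dots,V_k,V_i)$. The same argument applies. ∎

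## 4 Sufficient conditions for programs with equality

This section builds an interpreter inside a given data type. The values which its equations leave open are chosen so as to falsify as many equations as possible, in the manner of model-theoretic forcing (Hodges 1985). The recursion theorem then lets the interpreter enumerate the identities that remain, including its own.

Fix an infinite computable data type $\mathcal A$ with function symbols $\Sigma$ and no predicates. Add binary symbols $\pi$ and $K$, obtaining $\Sigma'$. We write both $\langle s,t\rangle$ and $[s|t]$ for $\pi(s,t)$, and longer tuples and lists associate to the right. *Markers* are finitely many ground $\Sigma$-terms with distinct values, which we identify with these values. Any required number of markers can be found effectively.

### A machine and its equations

List the subterm occurrences of a $\Sigma'$-equation $s=t$ as $u_0,\dots,u_n$, with $u_0=s$ and $u_1=t$. The *tests* of the equation are the following conditions on a sequence $x_0,\dots,x_n$:

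* $x_i=g(x_{j_1},\dots,x_{j_k})$, when $u_i$ is $g$ applied to the occurrences $u_{j_1},\dots,u_{j_k}$;
* $x_i=x_j$, when $u_i,u_j$ are distinct occurrences of one variable.

If all tests hold, then $x_0,x_1$ are the values of $s,t$ under one assignment.

A machine state has the form $\langle q,T,T',L,R\rangle$. Here $q$ is a marker, the stacks $T,T'$ form a work tape, and the lists $L,R$ hold data. A *rule* $l\to r$ replaces a given marker $q$ by a given marker $q'$, and does one of the following.

1. It replaces given sequences of markers at the tops of $T,T'$ by other given sequences.
2. It moves the first entry of $R$ to $L$, or conversely.
3. It swaps the first two entries of $R$.
4. It leaves the last component $[X_0,\dots,X_k|R]$ unchanged, subject to a test $X_0=g(X_1,\dots,X_k)$, where $g\in\Sigma'$ or $g$ is the identity function.

Thus $l,r$ are built from markers and variables by $\pi$, and they have the same variables.

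Let $W$ be an r.e. set of $\Sigma'$-equations. From an index of $W$ we can compute a nondeterministic machine, with finitely many rules, which acts as follows. Starting in $q_0$, it generates an equation of $W$ on its tape. It then performs all tests of that equation on the data, using moves and swaps to bring the required entries to the front of $R$. Finally it enters $\mathit{ok}$, from which no rule starts.

Name each rule $l_i\to r_i$ by a marker $i$. A *step* leads from an instance of $\langle[i|U],l_i\rangle$ that satisfies the test of the rule, if there is one, to the corresponding instance of $\langle U,r_i\rangle$. Steps are deterministic. They also terminate, since each consumes an entry of the first component. The instances of

$$\mathbf y=\langle U,q_0,\mathit{nil},\mathit{nil},\mathit{nil},[X_0,X_1|R]\rangle$$

are called *initial*, and those of $\langle V,\mathit{ok},Z\rangle$ *accepting*. Let $E_W$ consist of the equations

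$$\begin{aligned}
K(Y,\langle[i|U],l_i\rangle)&=K(Y,\langle U,r_i\rangle)&&\text{for each rule } i, &&\text{(E1)}\\
K(\mathbf y,\langle V,\mathit{ok},Z\rangle)&=X_0, &&&&\text{(E2)}\\
K(\mathbf y,\mathbf y)&=X_1. &&&&\text{(E3)}
\end{aligned}$$

For a rule with a test, $g(X_1,\dots,X_k)$ is substituted for $X_0$ in (E1).

**Lemma 3.** $E_W$ implies every equation of $W$.

*Proof.* Let $s=t$ be in $W$. Form the instance $y$ of $\mathbf y$ whose data are the subterms $u_0,\dots,u_n$, and whose first component lists the rules of a computation that generates and tests $s=t$. All the tests hold literally. So (E1) gives $K(y,y)=K(y,w)$ for an accepting $w$. The left side equals $t$ by (E3), and the right side equals $s$ by (E2). ∎

### Finite approximations

Let $\mathcal B\supseteq\mathcal A$ be a $\Sigma$-algebra with computable operations and equality. A *table* $\mathcal D$ over $\mathcal B$ is a finite set $D\subseteq\mathcal B$ containing the markers, together with partial binary operations $\pi,K$ on $D$, such that:

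* $\pi$ is injective, and no marker is a value of $\pi$;
* the graph with edges from $\pi(a,b)$ to $a$ and to $b$ is acyclic.

A $\Sigma$-operation is defined in $\mathcal D$ when its arguments and its value in $\mathcal B$ lie in $D$. An equality stating a defined value of an operation is a *record* of $\mathcal D$. The table *refutes* an equation if, under some assignment in $D$, both sides are defined and differ.

Elements of $D$ which are not values of $\pi$ are *prime*. By unfolding $\pi$, we identify $D$ with a set of binary trees with prime leaves. This set is closed under subtrees. Steps act on all trees with prime leaves, and a test succeeds when its arguments are in $D$ and it holds in $\mathcal D$. Let $\mathrm{end}(w)$ be the last tree of the run from $w$. It is $w$ itself if no step applies.

The rules only permute the entries of $L$ and $R$. Hence

$$\text{all trees tested in the run from } w \text{ are proper subtrees of } w. \tag{2}$$

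A table is a *frame* if the following hold for all $y,w,w'\in D$.

* **(F1)** If $\mathrm{end}(w)=\mathrm{end}(w')$, then $K(y,w)$ and $K(y,w')$ are equal or both undefined.
* **(F2)** If $y$ is initial, with first data entries $x_0,x_1$, then $K(y,y)=x_1$, and $K(y,w)=x_0$ whenever $\mathrm{end}(w)$ is accepting.

The *restriction* of a table to a subset keeps the records lying entirely in that subset. An *extension* of a frame $\mathcal D$ is a frame which restricts to $\mathcal D$ and in which the primes of $\mathcal D$ stay prime. A *homomorphism* of tables is a map that fixes the markers and preserves all records.

**Lemma 4.** A homomorphism of tables preserves the relations "$\mathrm{end}(w)=\mathrm{end}(w')$", "$\mathrm{end}(w)$ is accepting" and "$y$ is initial with first data entries $x_0,x_1$".

*Proof.* Extend the homomorphism $\delta$ to trees by applying it to their leaves. This agrees with $\delta$ on $D$, since $\delta$ preserves $\pi$. The extended map preserves instances of patterns and successful tests, so it maps steps to steps. By determinism, $\mathrm{end}(\delta w)=\mathrm{end}(\delta(\mathrm{end}(w)))$. The claims follow. ∎

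**Lemma 5.** Let $\mathcal D$ be a frame over $\mathcal B$, let $a,b\in D$, and let $d\in\mathcal B\setminus D$. Consider one of the demands

(i) $d$ is prime;

(ii) $\pi(a,b)=d$, where $\pi(a,b)$ is undefined in $\mathcal D$;

(iii) $K(a,b)=d$, where $K(a,b)$ is undefined in $\mathcal D$.

There is an effective construction which either fails or gives an extension $\mathcal D^+$ on $D\cup\{d\}$ meeting the demand. It fails only if $\mathcal D$ refutes an equation of $W$.

Moreover, suppose a map from $\mathcal D^+$ to a frame is a homomorphism on $\mathcal D$ and preserves the $\Sigma$-records and the demanded record, if any. Then it is a homomorphism on $\mathcal D^+$.

*Proof.* Add $d$ and the demanded record, obtaining a table $\mathcal D^0$. No element of it has $d$ as a proper subtree. By (2), the function $\mathrm{end}$ is unchanged on $D$, and further $K$-records involving $d$ will not change it on $D\cup\{d\}$.

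Partition $D\cup\{d\}$ according to the value of $\mathrm{end}$. For a fixed $y$, say that a class *receives* $v$ if, for some member $w$, the equality $K(y,w)=v$ is a record of $\mathcal D^0$ or is required by (F2). The construction fails if some class receives two values. There are three cases.

* Let $y\in D$, and let the class contain some $w\in D$. As $\mathcal D$ is a frame, any value received from $\mathcal D$ or from (F2) is the value of $K(y,w)$ in $\mathcal D$. Demand (iii) can concern the class only if that value is undefined. So at most one value is received.
* Let $y\in D$, and let the class be $\{d\}$. It can receive only the entry $x_0$ of $y$.
* Let $y=d$. Two values are received only if $d$ is initial, $\mathrm{end}(d)$ is accepting and $x_0\ne x_1$. Then the data of $d$, which lie in $D$, pass the tests of an equation of $W$. So $\mathcal D$ refutes that equation.

If there is no failure, let $K(y,w)$ be the value received by the class of $w$, if there is one. Every new record involves $d$, so the result is a frame extending $\mathcal D$.

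A map as in the last claim is a homomorphism on $\mathcal D^0$. The remaining records were obtained by (F1) and (F2), which hold in the target frame. By Lemma 4 these records are preserved. ∎

From now on assume one of the following conditions.

**(a)** The identities of $\mathcal A$ are decidable, and $\mathcal A$ has independent inequations.

**(b)** The universal theory of $\mathcal A$ is decidable.

**Lemma 6.** There is a procedure, uniform in an index of $W$, which takes a frame $\mathcal D$ over $\mathcal A$ and a $\Sigma'$-equation $\varepsilon$. If it halts, it correctly reports whether some extension of $\mathcal D$ over $\mathcal A$ refutes $\varepsilon$. It does halt if no such extension refutes an equation of $W$.

*Proof.* Assume (b). Suppose an extension refutes $\varepsilon$. Restrict it to $D$ together with the values of the subterms of $\varepsilon$. By Lemma 4, applied to the inclusion, the restriction satisfies (F1) and (F2). It still extends $\mathcal D$ and refutes $\varepsilon$.

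So only extensions of a known bounded size matter. Up to isomorphism over $D$, there are finitely many candidate sets of records. For each candidate we can check whether it describes an extension refuting $\varepsilon$. Whether exactly its $\Sigma$-records are realized by distinct elements of $\mathcal A$ is expressed by an existential sentence, with the elements of $D$ named by ground terms. This is decidable by (b).

Assume (a). Let $\mathcal B$ be the algebra of $\Sigma$-terms with variables, modulo the identities of $\mathcal A$. Its equality is decidable, and it contains $\mathcal A$.

Every extension $\mathcal D'$ of $\mathcal D$ over $\mathcal B$ is isomorphic to an extension over $\mathcal A$. Indeed, consider the finite set consisting of $D'$ and all values of $\Sigma$-operations on $D'$. By independence, some evaluation $\mathcal B\to\mathcal A$ is injective on this set. It fixes $D$, and it preserves and reflects $\Sigma$-records, so $\pi$ and $K$ can be transported along it.

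The procedure evaluates the subterms of $\varepsilon$ in $\mathcal B$, innermost first, and extends the frame by Lemma 5 as it goes.

* A variable evaluates to itself, and $\Sigma$-operations are computed in $\mathcal B$. A value not yet in the frame is added by (i).
* An undefined value of $\pi$ or $K$ is defined by (ii) or (iii), with $d$ a fresh variable. Such a variable differs from all earlier elements, because $\mathcal A$ has more than one element.

If a construction fails, the procedure diverges. In that case some extension over $\mathcal B$, and hence some extension over $\mathcal A$, refutes an equation of $W$. If the two sides of $\varepsilon$ get different values, the procedure reports "yes", which is correct for the same reason. Otherwise it reports "no".

To justify the last report, let both sides of $\varepsilon$ be defined, under some assignment, in an extension $\mathcal D''$ over $\mathcal A$. Extend the assignment by giving each fresh variable the value in $\mathcal D''$ of the subterm for which it was introduced. Let $\delta:\mathcal B\to\mathcal A$ be a corresponding evaluation. By induction on the evaluation steps, using the last claim of Lemma 5, $\delta$ is a homomorphism from each successive frame to $\mathcal D''$, and it maps the value of each processed subterm to its value in $\mathcal D''$. So the two sides of $\varepsilon$ are equal in $\mathcal D''$. ∎

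### The specification

**Theorem 7 (Two auxiliary operations).** Let $\mathcal A$ be an infinite computable data type without predicates which satisfies (a) or (b). Then some expansion of $\mathcal A$ by two computable binary operations has a basis consisting of equations.

*Proof.* Enumerate the elements of $\mathcal A$, and enumerate the $\Sigma'$-equations as $\varepsilon_0,\varepsilon_1,\dots$. Given an index of an r.e. set $W$, compute its machine. Let $\mathcal D_0$ be the frame consisting of the markers, with $\pi$ and $K$ nowhere defined. Stage $n$ is as follows, all frames being over $\mathcal A$.

1. Apply Lemma 6 to $\mathcal D_n$ and $\varepsilon_n$. On "yes", search for an extension $\mathcal D$ refuting $\varepsilon_n$. On "no", *output* $\varepsilon_n$ and put $\mathcal D=\mathcal D_n$.
2. Search for an extension $\mathcal D_{n+1}$ of $\mathcal D$ which contains the first $n$ elements of $\mathcal A$, and in which $\pi$ and $K$ are defined on $D_n\times D_n$.

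The set of outputs is r.e., uniformly in the given index. By the recursion theorem, choose the index so that this set is $W$.

Every stage finishes. Suppose that stage $n$ is reached and does not finish. Then each equation of $W$ was output at a stage $m\le n$. So it is refuted by no extension of $\mathcal D_m$, and hence by no extension of $\mathcal D_n$. Therefore the procedure of Lemma 6 halts, and the search in step 1, if needed, succeeds. The search in step 2 succeeds by repeated use of Lemma 5, as $\mathcal A$ is infinite. This is a contradiction.

The union of the frames is thus an expansion $\mathcal A'$ by total computable operations $\pi$ and $K$. If $\varepsilon_n$ is not output, it is refuted in $\mathcal D_{n+1}$ and fails in $\mathcal A'$. Conversely, if $\varepsilon_n$ fails in $\mathcal A'$, it is refuted in some $\mathcal D_m$ with $m\ge n$, and so it is not output. Hence $W$ is exactly the set of identities of $\mathcal A'$.

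Finally, $\mathcal A'\models E_W$. For a given equation and assignment, take a frame $\mathcal D_n$ containing the values of all subterms. The second arguments of $K$ in (E1) are related by a step, so (F1) applies. Equations (E2) and (E3) hold by (F2). By Lemma 3, $E_W$ is a basis of $\mathcal A'$. ∎

So, for infinite computable data types without predicates and with independent inequations, decidability of the identities is necessary and sufficient for an ω-complete specification without hidden sorts.

**Corollary 8.** The algebra of positive integers with $1$, addition, multiplication and exponentiation has an expansion by two computable binary operations, all of whose identities follow from finitely many of them.

*Proof.* The identities of the given algebra are decidable (Macintyre 1981). We check independence.

The difference of two terms in one variable is a logarithmico-exponential function, analytic on $(0,\infty)$. Such a function is eventually positive, eventually negative or eventually zero (Hardy 1910). So an equation in one variable is either an identity or has finitely many positive integer solutions.

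Now take finitely many non-identities, and instantiate their variables one at a time, as in Drabent (2016, Lemma 9). For each equation, fix all variables but the first according to a falsifying assignment. The previous paragraph then shows that only finitely many values of the first variable can turn the original equation into an identity. Choose a value which does so for none of the equations, and repeat. ∎

**Corollary 9.** A data type, possibly with predicates, has a decidable universal theory iff it has an expansion whose universal theory follows from a finite subset of that theory.

*Proof.* Suppose such an expansion exists. Then the true universal sentences are r.e. They include the true ground literals, so the data type is computable. Hence the false universal sentences are also r.e., by a search for ground counterexamples.

For the converse, a finite data type is described by its finite diagram and a sentence listing its elements. In an infinite one, choose ground terms $0,1$ with distinct values. Replace the predicates by their characteristic functions, and add the operation "if $X=Y$ then $Z$ else $Z'$". The universal theory stays decidable, so Theorem 7 gives an expansion with an equational basis.

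Add to this basis $0\ne1$ and the universal definitions of the characteristic functions and of the conditional. Under these axioms, every quantifier-free formula is equivalent to an equation. So every true universal sentence follows. ∎

## 5 A data type that needs hidden sorts

This section shows that decidability of the identities alone is not enough. We embed a Herbrand universe $S$ in a data type, and add functions whose ranges depend on the halting problem. The original equations cannot detect this dependence. An auxiliary symbol that expressed anything essentially new about $S$ would detect it.

### The construction

Take a binary symbol $f$, used also for list notation, and infinitely many constants $c_{i,d}$, where $i,d\in\mathbb N$ and $i$ is not a power of two. Put $c=c_{0,0}$. Let $T$ be the set of terms over these symbols, with variables, and let $S\subseteq T$ be the ground terms. Effectively choose distinct constants $a_{m,j}$ for $0\le j\le m$, and put

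$$L_{m,j}=[X_1,\dots,X_m\,|\,a_{m,j}]\quad(1\le j\le m),\qquad s_m=[L_{m,1},\dots,L_{m,m}\,|\,a_{m,0}].$$

For $t\in T$, let $p_m(t)$ mean that $t$ is an instance of $s_m$. The *basic formulae* are $u=v$ and $p_m(u)$, with $u,v\in T$. They are evaluated at tuples from $T$, with equality meaning syntactic identity.

A basic formula holds at $\tau$ iff it holds at all ground instances of $\tau$, and iff it holds at an instance of $\tau$ by distinct fresh constants. If it holds throughout a finite nonempty set $Z\subseteq S^n$, then it holds at the lgg of $Z$. This follows from the Preliminaries, since $u=v$ says that $(u,v)$ is an instance of $(X,X)$.

A basic formula *separates* $b\in S^n$ from $Z$ if it holds throughout $Z$ but not at $b$. (The tuples not separated from $Z$ form its Zariski closure, in the sense of universal algebraic geometry; cf. Daniyarova et al. 2012.)

Enumerate all triples $(Z,b,M)$, where $n\ge1$, the set $Z\subseteq S^n$ is finite and nonempty, $b\in S^n$, and $M$ is a Turing machine. For the $k$-th triple define a computable sequence $o_k(0),o_k(1),\dots$, beginning with the elements of $Z$. For $l\ge|Z|$, put $o_k(l)=b$ if

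* $M$ halts after exactly $l-|Z|$ steps, and
* none of the first $l$ basic formulae in $n$ variables separates $b$ from $Z$.

Otherwise put $o_k(l)=o_k(0)$. The range $O_k$ of this sequence satisfies $Z\subseteq O_k\subseteq Z\cup\{b\}$. Given a separating formula, we can compute $O_k$. If there is no such formula and $b\notin Z$, then $b\in O_k$ iff $M$ halts.

Fix a computable $\gamma:\mathbb N^2\to\mathbb N$ with the following property. Every square array $(g_{k,j})_{k,j<l}$ of natural numbers equals $(\gamma(k,d+j))_{k,j<l}$ for infinitely many $d$ such that none of $d,\dots,d+l-1$ is a power of two. To obtain $\gamma$, write each array infinitely often into the gaps between powers of two, and put $0$ elsewhere.

Assign the powers of two, bijectively and effectively, to the pairs $(k,j)$ in which $j$ is a coordinate of the $k$-th triple. Call the assigned number $i(k,j)$. Define $\mathrm{rd}:\mathbb N^2\to S$ by

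$$\mathrm{rd}(i,d)=\begin{cases}\text{the $j$-th coordinate of }o_k(\gamma(k,d))&\text{if } i=i(k,j),\\ c_{i,d}&\text{if $i$ is not a power of two.}\end{cases}$$

The elements of $\mathcal A$ are the triples in $\mathbb N\times S\times\{0,1\}$, where $(m,x,0)$ and $(m,x,1)$ are identified iff $p_m(x)$. There are six operations. For $y=(m,x,\beta)$ and $y'=(m',x',\beta')$ they are

$$\begin{aligned}
0&=(0,c,0), & \mathit{succ}(y)&=(m+1,c,0),\\
f(y,y')&=(0,f(x,x'),0), & r(y,y')&=(0,\mathrm{rd}(m,m'),0),\\
e_0(y,y')&=(m,x',0), & e_1(y,y')&=(m,x',1).
\end{aligned}$$

They ignore the third components, so they are well defined. Write $\overline m$ for $\mathit{succ}^m(0)$, and identify $x\in S$ with $(0,x,0)$. The constant $c_{i,d}$ is named by $r(\overline i,\overline d)$, so the members of $T$ may be used as terms of $\mathcal A$. Thus $\mathcal A$ is a computable data type in a finite language.

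**Lemma 10.** The identities of $\mathcal A$ are decidable.

*Proof.* Split each variable into a numeric variable, an $S$-variable and a bit variable. Each term then has three formal components $(\mu,u,\beta)$:

* $\mu$ is a number or an expression $Y+j$;
* $u$ is built by $f$ from $c$, $S$-variables and expressions $\mathrm{rd}(\mu',\mu'')$;
* $\beta$ is a bit or a bit variable.

An equation between terms with components $(\mu,u,\beta)$ and $(\mu',u',\beta')$ is valid iff $\mu,\mu'$ are identical, $u=u'$ always holds, and either $\beta,\beta'$ are identical or $p_\mu(u)$ always holds. So we must decide whether a condition $\varphi$ of the form $u=u'$ or $p_\mu(u)$ always holds. In the second form, assume for now that $\mu$ is a number.

Evaluate the ground $\mathrm{rd}$-expressions. Group the expressions $\mathrm{rd}(i(k,j'),Y+j)$ into *blocks*, one for each pair $(k,Y+j)$. Replace each block by the corresponding coordinates of a new tuple of variables ranging over $O_k$. Call the remaining $\mathrm{rd}$-expressions *free*, and replace distinct ones by distinct new $S$-variables. This gives a basic formula $\varphi'$.

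If $\varphi'$ holds throughout these ranges, then $\varphi$ always holds. Conversely, let $\varphi'$ fail for some values of the blocks. It then also fails whenever its $S$-variables are given distinct constants outside a certain finite set. By the choice of $\gamma$, the numeric variables can be given arbitrarily large values, arbitrarily far apart, so that the blocks take the required values and no occurring $Y+j$ is a power of two. The free expressions then denote distinct constants outside the finite set. So $\varphi$ fails under some assignment.

The same choice shows that $p_{Y+j}(u)$ does not always hold. It makes $Y$ arbitrarily large while the size of the value of $u$ stays bounded.

Now replace the $S$-variables of $\varphi'$ by distinct constants that occur neither in $\varphi'$, nor in its pattern $s_\mu$, nor in the triples of its blocks. It remains to decide whether a basic formula holds throughout a product $O_{k_1}\times\dots\times O_{k_q}$.

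Keep a lower and an upper bound for each factor, initially $Z$ and $Z\cup\{b\}$. We are done if the formula fails somewhere on the product of the lower bounds, or holds throughout the product of the upper bounds. Otherwise pass from the former product to the latter one factor at a time. The first failure gives a factor with different bounds, and values for the other factors, for which the formula separates $b$ from $Z$. So this factor can be computed, and both its bounds set equal to it. This happens at most $q$ times. ∎

### What auxiliary symbols can express

Let $\mathcal A'$ be an expansion of $\mathcal A$ whose valid atoms are r.e. For an atom $\varphi(X_1,\dots,X_n)$ of its language, let $\mathrm{Sol}(\varphi)$ be the set of its solutions in $S^n$. Say that $\varphi$ *holds at* $\tau\in T^n$ if all ground instances of $\tau$ are in $\mathrm{Sol}(\varphi)$. By adding a dummy variable, we may assume $n\ge1$.

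**Lemma 11.** Let $Z\subseteq\mathrm{Sol}(\varphi)$ be finite and nonempty. If no basic formula separates $b$ from $Z$, then $b\in\mathrm{Sol}(\varphi)$.

*Proof.* Suppose not. Given a machine $M$, compute the number $k$ of $(Z,b,M)$. The atom

$$\varphi\big(r(\overline{i(k,1)},Y),\dots,r(\overline{i(k,n)},Y)\big)$$

is valid iff $O_k\subseteq\mathrm{Sol}(\varphi)$, because $\gamma(k,\cdot)$ is onto $\mathbb N$. This is so iff $M$ does not halt. Hence non-halting would be r.e. ∎

**Lemma 12.**

(i) A nonempty set $\mathrm{Sol}(\varphi)$ consists of all ground instances of its lgg.

(ii) If every basic formula holding at $\tau$ holds at $\tau'$, then every atom of $\mathcal A'$ holding at $\tau$ holds at $\tau'$.

(iii) Each term $t(X_1,\dots,X_n)$ of $\mathcal A'$ coincides on $S^n$ with $e_\beta(\overline m,u)$, for some $\beta$, $m$ and $u(X_1,\dots,X_n)\in T$.

*Proof.* (i) Take a finite $Z\subseteq\mathrm{Sol}(\varphi)$ with the same lgg. No ground instance of the lgg is separated from $Z$, so Lemma 11 applies.

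(ii) Let $Z$ consist of two instances of $\tau$ by disjoint sets of distinct fresh constants. Its lgg is $\tau$. So no ground instance of $\tau'$ is separated from $Z$, and Lemma 11 applies.

(iii) Assume first that $t$ maps $S^n$ into $S$. By (i), its graph is the set of ground instances of a tuple $(\tau_1,\dots,\tau_n,u)$. As $t$ is total, $\tau_1,\dots,\tau_n$ are distinct variables. As $t$ is single-valued, $u$ has no other variables. So, after renaming, $t$ coincides with $u$.

For a general $t$, apply this to $e_0(0,t)$. It shows that the middle component of $t$ is given by some $u\in T$. Apply it also to $r(0,t)$, whose value is $c_{0,m}$, where $m$ is the first component of $t$. A member of $T$ whose ground instances are all constants is itself a constant. So $m$ is fixed.

Thus $S^n$ is the union of the two sets $\mathrm{Sol}(t=e_\beta(\overline m,u))$. Take a tuple of distinct constants not occurring in their lggs. By (i), a set containing this tuple is all of $S^n$. ∎

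### A countermodel

Fix $m\ge1$. For $G\subseteq T$, let $T_G$ be the closure of $G$ and the constants under $f$. Call a map $\rho:T_G\to T$ *good* if it is injective, fixes the constants, commutes with $f$, and satisfies, for all $k$ and all $t\in T_G$,

$$p_k(\rho t)\quad\text{iff}\quad p_k(t)\ \text{ and }\ (k,t)\ne(m,s_m).$$

We obtain good maps by replacing a subterm with a variable, as Drabent (2016) does with aliens. The role of the alien is played by a term which cannot be built from $G$.

**Lemma 13.** If $|G|<m$, then a good map on $T_G$ exists.

*Proof.* The lists $L_{m,1},\dots,L_{m,m}$ have pairwise disjoint sets of suffixes. So one of them, say $w=L_{m,j}$, has no suffix in $G$, counting $w$ itself as a suffix. If $w$ were in $T_G$, decomposing it would put all of $X_1,\dots,X_m$ in $G$. Hence $w\notin T_G$.

Let $\rho$ replace every occurrence of $w$ by one fresh variable $V$. It fixes the constants, and it commutes with $f$ on $T_G$ because $w\notin T_G$. Substituting $w$ for $V$ inverts $\rho$. So $\rho$ is injective, and $p_k(\rho t)$ implies $p_k(t)$. Also, $\rho s_m$ is not an instance of $s_m$.

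Finally let $t=s_k\theta$. Then $\rho t$ is an instance of $s_k$, unless $v\theta=w$ for a non-variable subterm $v$ of $s_k$. Such a $v$ is a suffix of $s_k$ or of some $L_{k,j'}$. Comparing final constants and lengths gives $k=m$ and $v=w$. So $\theta$ fixes $X_1,\dots,X_m$, and $t=s_m$. ∎

**Theorem 14 (Hidden sorts are needed).** The data type $\mathcal A$ is computable and its identities are decidable. No expansion of $\mathcal A$ by functions and predicates has a basis consisting of universal sentences. In particular, $\mathcal A$ has no ω-complete specification without hidden sorts.

*Proof.* The first claim has been shown. Suppose that an expansion $\mathcal A'$ has a universal basis $P$. Its valid atoms are then r.e., so Lemma 12 applies.

Define an algebra $\widehat{\mathcal A}$ like $\mathcal A$, with $T$ in place of $S$. The ground substitutions give homomorphisms $\widehat{\mathcal A}\to\mathcal A$, which together embed $\widehat{\mathcal A}$ in a power of $\mathcal A$. For an auxiliary function $h$, apply Lemma 12(iii) to

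$$h\big(e_{\beta_1}(\overline{m_1},X_1),\dots,e_{\beta_n}(\overline{m_n},X_n)\big).$$

It shows that, in the corresponding power of $\mathcal A'$,

$$h\big((m_1,\tau_1,\beta_1),\dots,(m_n,\tau_n,\beta_n)\big)=(m_0,u(\tau_1,\dots,\tau_n),\beta_0) \tag{3}$$

for some $m_0,\beta_0$ and $u\in T$. So $\widehat{\mathcal A}$ carries a substructure $\widehat{\mathcal A}'$ of that power.

An atom $\psi$ is true in $\widehat{\mathcal A}'$ at the elements $(m_i,\tau_i,\beta_i)$ iff the atom $\psi(e_{\beta_1}(\overline{m_1},X_1),\dots,e_{\beta_n}(\overline{m_n},X_n))$ holds at $\tau=(\tau_1,\dots,\tau_n)$. By Lemma 12(i), instantiating $\tau$ by distinct fresh constants preserves the truth values of any finitely many given atoms. So every universal sentence true in $\mathcal A'$ is true in $\widehat{\mathcal A}'$. In particular, $\widehat{\mathcal A}'\models P$.

Choose $m$ greater than all arities and than the number of variables of each sentence of $P$. Define $\mathcal A^*$ like $\widehat{\mathcal A}$, except that $(m,s_m,0)$ and $(m,s_m,1)$ are not identified. The equation

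$$e_0(\overline m,s_m)=e_1(\overline m,s_m) \tag{4}$$

is valid in $\mathcal A$, but it fails in $\mathcal A^*$ under $X_i\mapsto(0,X_i,0)$. We expand $\mathcal A^*$ to a model of $P$.

For $|G|<m$, the elements of $\mathcal A^*$ with middle component in $T_G$ form a subalgebra $\mathcal A^*_G$. By Lemma 13 there is a good map $\rho$ on $T_G$. Applied to middle components, it embeds $\mathcal A^*_G$ in $\widehat{\mathcal A}$. By (3), the image is closed under the auxiliary functions. So all auxiliary symbols can be pulled back to $\mathcal A^*_G$.

The result does not depend on $\rho$. Indeed, let $\rho'$ also be good, and let $\tau$ be a tuple from $T_G$. By the definition of a good map, $\rho\tau$ and $\rho'\tau$ satisfy the same basic formulae. By Lemma 12(ii), the two images of any tuple from $\mathcal A^*_G$ then satisfy the same atoms in $\widehat{\mathcal A}'$.

If $G\subseteq T_{G'}$, a good map on $T_{G'}$ restricts to a good map on $T_G$. Hence the expansions of $\mathcal A^*_G$ and $\mathcal A^*_{G'}$ agree on $\mathcal A^*_G$. Interpret each auxiliary symbol at a tuple of $\mathcal A^*$ as in $\mathcal A^*_G$, where $G$ is the set of middle components of that tuple.

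In this expansion of $\mathcal A^*$, each $\mathcal A^*_G$ with $|G|<m$ is a substructure that embeds in $\widehat{\mathcal A}'$, and so satisfies $P$. Any assignment to the variables of a sentence of $P$ lies in one such substructure. So the whole expansion satisfies $P$. Hence $P$ does not imply (4), a contradiction. ∎

It follows that Theorem 2 fails for programs with equality, even if auxiliary functions are allowed.

**Corollary 15.** There is a program $P$ with equality such that the atoms valid in $\mathcal M_P$ are r.e., but no exact program $P'$ has $\mathcal M_{P'}$ isomorphic to an expansion of $\mathcal M_P$.

*Proof.* Use the terms $\overline{2n}$ of $\mathcal A$ as numerals. As in the proof of Theorem 2, define the relations $\mathit{comp}_h$ on codes of ground terms of $\mathcal A$. Define also a relation $\mathit{same}$, holding of the codes of ground terms with equal values. Let $P$ consist of these definitions and the clauses

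$$\begin{aligned}
&\mathit{val}(C,h(Y_1,\dots,Y_n))\leftarrow\mathit{comp}_h(C,C_1,\dots,C_n),\ \textstyle\bigwedge_i\mathit{val}(C_i,Y_i).\\
&Y=Y'\leftarrow\mathit{same}(C,C'),\ \mathit{val}(C,Y),\ \mathit{val}(C',Y').
\end{aligned}$$

With the intended meaning of the predicates, $\mathcal A$ is a model of $P$, and all its true ground atoms follow from $P$. So this expansion of $\mathcal A$ is $\mathcal M_P$.

If all values of a term are numerals, its first component cannot be $Y+j$, so the term has a single value. Also, the first argument of $\mathit{val}$ determines the second. Hence an atom with an auxiliary predicate is valid iff its arguments are identically equal to those of a true ground atom. By Lemma 10, the valid atoms are r.e. Theorem 14 gives the rest. ∎

## 6 Conclusion

For pure programs, recursive enumerability is the only obstacle to making the least Herbrand model characterize the answers on an unchanged universe. With equality there is a further obstacle, and the hidden sorts in the theorem of Bergstra and Heering are necessary even for computable data types. They can be replaced by two binary operations for an infinite computable data type without predicates, provided its universal theory is decidable, or its identities are decidable and its inequations are independent. These two conditions are sufficient; I do not claim that they are necessary.

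## References

Bergstra, J. A. and Heering, J. 1994. Which data types have ω-complete initial algebra specifications? *Theoretical Computer Science* 124, 149–168.

Bergstra, J. A. and Tucker, J. V. 1987. Algebraic specifications of computable and semicomputable data types. *Theoretical Computer Science* 50, 137–181.

Craig, W. and Vaught, R. L. 1958. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic* 23, 289–308.

Daniyarova, E., Myasnikov, A. and Remeslennikov, V. 2012. Algebraic geometry over algebraic structures II: Foundations. *Journal of Mathematical Sciences* 185.

Drabent, W. 2016. On definite program answers and least Herbrand models. *Theory and Practice of Logic Programming* 16. arXiv:1503.03324.

Gurevič, R. 1990. Equational theory of positive numbers with exponentiation is not finitely axiomatizable. *Annals of Pure and Applied Logic* 49, 1–30.

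Hardy, G. H. 1910. *Orders of Infinity*. Cambridge University Press.

Heering, J. 1986. Partial evaluation and ω-completeness of algebraic specifications. *Theoretical Computer Science* 43, 149–167.

Hodges, W. 1985. *Building Models by Games*. Cambridge University Press.

Kasymov, N. Kh. 1987. Algebras with finitely approximable positively representable enrichments. *Algebra and Logic* 26.

Khoussainov, B. 1998. Randomness, computability, and algebraic specifications. *Annals of Pure and Applied Logic* 91, 1–15.

Kleene, S. C. 1952. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Memoirs of the AMS* 10.

Lassez, J.-L., Maher, M. J. and Marriott, K. 1988. Unification revisited. In *Foundations of Deductive Databases and Logic Programming*, J. Minker, Ed. Morgan Kaufmann, 587–625.

Lloyd, J. W. 1987. *Foundations of Logic Programming*, 2nd ed. Springer.

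Macintyre, A. 1981. The laws of exponentiation. In *Model Theory and Arithmetic*. Lecture Notes in Mathematics 890. Springer, 185–197.

Maher, M. J. 1988. Equivalences of logic programs. In *Foundations of Deductive Databases and Logic Programming*, J. Minker, Ed. Morgan Kaufmann, 627–658.

Plotkin, G. D. 1970. A note on inductive generalization. *Machine Intelligence* 5, 153–163.

Reynolds, J. C. 1970. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5, 135–151.
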